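# Causal Mixture Models: Identifiability with Shared Labels and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often pooled from unrecorded groups in which the same causes act with different strengths. A causal mixture model describes this by a linear structural model whose mechanisms are switched by latent labels. We show that the groups can be recovered without knowing the causal order or the noise laws, even when the labels are shared between variables and arbitrarily dependent.

We consider finitely many regimes with a common causal order. Within a regime the noises are independent and have densities, and a noise law may change only together with the coefficients of its node. Suppose that all noises have unbounded support, or that none of them changes and each has zero in its support. Then the pooled distribution determines the number of regimes, their weights and their distributions, even in unknown linear coordinates. No moment, smoothness, separation, faithfulness or genericity condition is needed. With at most one Gaussian noise per regime, and in the original coordinates, the entire model is identifiable.

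We also treat bounded random coefficients with an arbitrary joint law, and fixed non-Gaussian noises whose densities are continuous and positive at zero. Here the graph is identifiable if every noise satisfies $\mathbb E\exp(|U|^{1+\delta})<\infty$ for some $\delta>0$. This fails for $\delta=0$.

## 1 Introduction

In a tissue sample, one hidden cell state may change how several genes respond to their regulators, while another acts on a different pathway. We observe only the pooled measurements. Mameche et al. [2025] formalize such data as a *causal mixture model* (CMM). Each variable is a mixture of linear regressions on its parents, and one latent label may switch several of these regressions. They assume Gaussian noise and aim at the Markov equivalence class of the graph. They also point to two further goals, recovering the joint structure of the labels and using the mixing to orient edges.

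Gaussian noise plays a central role in their analysis, because it lets them read non-Gaussianity as evidence of mixing. The linear non-Gaussian acyclic model (LiNGAM) of Shimizu et al. [2006] excludes mixing, and reads the same signal as evidence of causal direction. In practice we know neither assumption to hold. This raises a basic question. *Can hidden subpopulations, causal order and noise be told apart when all three are unknown?*

Shared labels make this a question about the whole system. A shared label is a hidden common cause of its targets. The pooled distribution then need not be Markov to the graph, and the mixing weights at a node can depend on the values of its parents. We therefore cannot analyse one conditional distribution at a time.

**Contributions.** We prove the following under the assumptions stated in Sections 2 and 3.

1. With finitely many regimes and a support condition, the pooled distribution determines all regime distributions and their weights (Theorem 3.1). Within this model class, hiding the labels loses no identifiability.
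2. As a result, the identifiability theorem for LiNGAM extends to CMMs, and also yields the joint law of the labels (Corollary 3.2). Among models with fixed noise laws of finite variance, mixing generically orients the edges into mixed nodes (Corollary 3.3).
3. With light-tailed non-Gaussian noise, the graph remains identifiable for a continuum of regimes with bounded, arbitrarily dependent coefficients (Theorem 3.4).

## 2 Preliminaries

In this section we define the model and the notion of exogeneity on which our proofs rest.

### 2.1 Causal Mixture Models

A CMM over $X=(X_1,\dots,X_n)$ consists of a latent variable $Z$ with finitely many values, each of positive probability, and equations

$$X_j=\langle\beta_j(Z),X\rangle+U_j,\qquad\text{that is,}\qquad X=B_ZX+U. \tag{1}$$

The next three assumptions are part of the definition.

**Assumption 2.1 (Common Order).** The graph $G$, which has an edge $i\to j$ whenever $\beta_{ji}(z)\neq0$ for some $z$, is acyclic.

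**Assumption 2.2 (Independent Noise).** Given $Z$, the variables $U_1,\dots,U_n$ are independent and have densities.

**Assumption 2.3 (Mechanisms).** The law of $U_j$ given $Z=z$ depends on $z$ only through $\beta_j(z)$.

Each mechanism of a node may thus have its own intercept, scale and noise shape. We call the model *homogeneous* if no noise law depends on $z$.

We merge values of $Z$ with the same matrix $B_z$ and call the resulting values *regimes*. We write $\Lambda_z=(I-B_z)^{-1}$ for the matrix of total effects. The variable $Z$ may collect any number of labels with any joint law. The model of Mameche et al. [2025] is a homogeneous CMM with Gaussian noise.

For a given causal order, the law of a regime determines $B_z$. Indeed, the smallest conditional median of $X_j$ given its predecessors is affine with slope $\beta_j(z)$, and the predecessors have a density. In particular, distinct regimes have distinct laws.

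We impose one more assumption on the true model, but not on its competitors.

**Assumption 2.4 (Support).** Either (i) every noise law has unbounded support, or (ii) the model is homogeneous and every noise law has $0$ in its support.

### 2.2 Exogenous Functionals

**Definition 2.5 (Exogeneity).** A nonzero linear functional $\ell$ is *exogenous* for a random vector $X$ if, possibly on a larger probability space,

$$X=\Theta\,\ell(X)+N,$$

where the *slope* $\Theta$ takes finitely many values and $(\Theta,N)$ is independent of $\ell(X)$.

This property depends only on the law of $X$ and is invariant under translation. If $\ell(X)$ has a density, then applying $\ell$ shows that $\ell(\Theta)=1$ and $\ell(N)=0$. Every source variable of a CMM is exogenous.

The next lemma is a form of the identifiability of regression mixtures with known direction [cf. Hunter and Young, 2012; Kitamura and Laage, 2018].

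**Lemma 2.6 (Uniqueness of Slopes).** *Let $V=\Theta S+N$, where the scalar $S$ has a density, $\Theta$ takes finitely many values, and $(\Theta,N)$ is independent of $S$. Then the law of $(S,V)$ determines that of $(S,\Theta,N)$.*

*Proof.* We have

$$\mathbb E[e^{i\langle\xi,V\rangle}\mid S=x]=\sum_\theta e^{ix\langle\xi,\theta\rangle}\,\mathbb E[1_{\Theta=\theta}\,e^{i\langle\xi,N\rangle}].$$

Two such exponential sums that agree on a set of positive measure agree for all $x$. For $\xi$ outside finitely many hyperplanes, distinct slopes give distinct frequencies, so the coefficients agree. Continuity extends this to all $\xi$. □

### 2.3 Classical Results

We use two characterizations of the Gaussian law.

- **Darmois–Skitovich** [Kagan et al., 1973]. If the $U_j$ are independent, and $\sum a_jU_j$ is independent of $\sum b_jU_j$, then $U_j$ is Gaussian whenever $a_jb_j\ne0$.
- **Hadamard–Marcinkiewicz** [Lukacs, 1970]. If the moment generating function of a nondegenerate variable is entire, has finite order and has no complex zero, then the variable is Gaussian.

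## 3 Identifiability

We now state our results. Primes refer to a competing model, whose causal order, noise laws and number of regimes may all differ from the true ones.

**Theorem 3.1 (Demixing).** *Let $M$ be a CMM that satisfies Assumption 2.4, let $M'$ be any CMM, and let $W$ be an invertible matrix. If $X$ and $WX'$ have the same law, then there is a bijection $z\mapsto z'$ between their regimes such that*

$$P(Z=z)=P(Z'=z')\qquad\text{and}\qquad\mathcal L(X\mid Z=z)=\mathcal L(WX'\mid Z'=z').$$

The matrix $W$ covers causal variables that are observed through an unknown linear map. For the consequences below we take $W=I$.

**Corollary 3.2 (Non-Gaussian Nodes).** *Let $M$ satisfy Assumption 2.4, and let $M'$ be a CMM with the same law. If $U_j$ is non-Gaussian in regime $z$, then node $j$ has the same coefficients, the same noise law and the same total effects on all variables in $z$ and $z'$. If every regime of $M$ has at most one Gaussian noise, then $M'=M$ up to the names of the regimes.*

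In the latter case we recover the joint law of $(\beta_1(Z),\dots,\beta_n(Z))$. It tells us which nodes are mixed, which of them share a label, and which conditional independences hold among the labels.

For the next statement, let each node have a label $\mathrm{La}_j$, which is a function of $Z$. Each value of the label has its own coefficient vector in $\mathbb R^{\mathrm{Pa}_j}$. A node is *mixed* if its label is not constant.

**Corollary 3.3 (Mixed Nodes).** *Let $M$ be homogeneous, have finite noise variances, and satisfy Assumption 2.4. Fix its graph, its noise laws and the law of its labels. For Lebesgue-almost all coefficients, every homogeneous CMM $M'$ with the same law satisfies the following.*

1. *Each parent in $G$ of a mixed node is an ancestor of that node in $G'$.*
2. *If each node with parents is mixed or has non-Gaussian noise, then $M'=M$.*

Finally, we drop finiteness. A *random-coefficient model* has the form $X=BX+U$, where $B$ is a bounded random matrix independent of $U$. Its graph consists of the entries that are nonzero with positive probability, and is acyclic. The $U_j$ are independent and have densities that are continuous and positive at $0$. The entries of $B$ may depend on each other in any way.

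**Theorem 3.4 (A Continuum of Regimes).** *Consider a random-coefficient model in which $\mathbb E\exp(|U_j|^{1+\delta})<\infty$ for all $j$ and some $\delta>0$, and in which every node with parents has non-Gaussian noise. Every random-coefficient model with the same law has the same graph, the same noise laws, and the same law of each row $\beta_j$.*

## 4 Proof of Theorem 3.1

Each of the two models supplies an exogenous functional, and the slopes of that functional split the population. Our aim is to show that the two splittings are compatible. We first study the values of two such functionals, then prove compatibility for a single split, and finally pass from this local statement to the global one.

### 4.1 The Values of Two Exogenous Functionals

**Lemma 4.1 (Gaussianity under Dependence).** *Let $(S,T)$ have a density, and suppose that*

$$T=AS+R,\qquad S=CT+R',$$

*where $A$ and $C$ take finitely many values, $(A,R)$ is independent of $S$, and $(C,R')$ is independent of $T$. If $S$ and $T$ are dependent, then each is Gaussian.*

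*Proof.* Put $\alpha=\max|A|$ and $\gamma=\max|C|$. Both are positive by dependence. Let $p,q$ be the densities of $S,T$. Let $g_a$ be the subprobability density of $R$ on $\{A=a\}$, and $\tilde g_c$ that of $R'$ on $\{C=c\}$. These exist because $(S,T)$ has a density, and we take finite versions. Almost everywhere,

$$p(x)\sum_a g_a(y-ax)=q(y)\sum_c\tilde g_c(x-cy). \tag{2}$$

**Step 1: no two slopes satisfy $ac=1$.** Otherwise, rescale $T$ so that $a=c=1$. Put $g(d)=g_1(d)$ and $\tilde g(d)=\tilde g_1(-d)$. With $y=x+d$, Eq. (2) becomes

$$p(x)\,[g(d)+e_d(x)]=q(x+d)\,[\tilde g(d)+\tilde e_d(x)]. \tag{3}$$

Here $e_d,\tilde e_d\ge0$ collect the remaining terms. They are integrable in $x$, because the remaining slopes differ from $1$.

For almost every $d$, Eq. (3) holds for almost every $x$. Choose two such values $d_1\ne d_2$ with $g(d_1)\tilde g(d_2)>0$. After swapping them if necessary, we also have $g(d_1)\tilde g(d_2)\ge g(d_2)\tilde g(d_1)$. Let $\Delta=d_1-d_2$. Eliminating $q(x+d_1)$ between Eq. (3) at $(x,d_1)$ and at $(x+\Delta,d_2)$ gives

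$$g(d_1)\tilde g(d_2)\,p(x)\le[g(d_2)+e_{d_2}(x+\Delta)]\,[\tilde g(d_1)+\tilde e_{d_1}(x)]\;p(x+\Delta).$$

Hence $p(x)\le(1+f(x))^2p(x+\Delta)$ for some integrable $f\ge0$. For almost every $x$, both $\sum_k f(x+k\Delta)$ and $\sum_k p(x+k\Delta)$ are finite. Iterating the inequality gives $p(x)=0$ almost everywhere, a contradiction.

**Step 2: all moments are finite.** Realize both representations on one probability space. Then $(1-AC)S=CR+R'$, and $|1-AC|$ is bounded away from zero by Step 1.

Choose $L$ so that $E=\{A\ne0,\ |R|\le L\}$ has positive probability. There is an $\varepsilon\in(0,1)$ such that, for large $x$, the event $E\cap\{|S|>x\}$ implies both $|T|>\varepsilon x$ and $|R'|>\varepsilon x$. By the two independence assumptions,

$$P(E)\,P(|S|>x)\le P(|T|>\varepsilon x)\,P(|R'|>\varepsilon x).$$

The same argument applies with the roles exchanged. So, for a small enough $\varepsilon$, the function $F(x)=P(|S|>x)+P(|T|>x)$ satisfies $F(x)\le o(1)F(\varepsilon x)$. It therefore decays faster than every power.

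**Step 3: $\alpha\gamma<1$.** Let $P_m,Q_m$ be the monic orthogonal polynomials of $S,T$, with squared norms $h_m,\tilde h_m$. Put $a_m=\mathbb EA^m$ and $c_m=\mathbb EC^m$.

The function $\mathbb E[Q_m(T)\mid S]$ is a polynomial of degree at most $m$, in which $S^m$ has coefficient $a_m$. It is orthogonal to $S^k$ for $k<m$, since $\mathbb E[S^k\mid T]$ has degree at most $k$. By this and symmetry, the pair has the diagonal structure studied by Lancaster [1958]:

$$\mathbb E[Q_m(T)\mid S]=a_mP_m(S),\qquad\mathbb E[P_m(S)\mid T]=c_mQ_m(T).$$

Thus $a_mh_m=\mathbb E[P_m(S)Q_m(T)]=c_m\tilde h_m$, and Cauchy–Schwarz gives $0\le a_mc_m\le1$. Large even $m$ yields $\alpha\gamma\le1$.

Suppose $\alpha\gamma=1$. By Step 1, $A$ takes only one of the values $\pm\alpha$, $C$ takes only one of $\pm\gamma$, and these have opposite signs. Then $a_mc_m<0$ for large odd $m$, which is impossible.

**Step 4: a convergent sequence of series.** From here on, series in $t$ are formal, $f[k]$ denotes the coefficient of $t^k$, and estimates are coefficientwise as $m\to\infty$. By orthogonality we can write

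$$\Phi_m(t):=\frac{\mathbb E[P_m(S)e^{tS}]}{h_m}=\frac{t^m}{m!}H_m(t),\qquad H_m[0]=1.$$

The series $H_m$ generates the moments of the polynomial-biased transform of Goldstein and Reinert [2005]. Define $\tilde H_m$ likewise for $T$. For even $m\ge2$, computing $\mathbb E[P_m(S)e^{tT}]$ by conditioning on either variable gives

$$\tilde H_m(t)=\sum_a\pi_{a,m}\,\mathbb E[e^{tR}\mid A=a]\,H_m(at),\qquad\pi_{a,m}=\frac{P(A=a)\,a^m}{a_m}. \tag{4}$$

The $\pi_{a,m}$ are probabilities. A symmetric identity expresses $H_m$ through $\tilde H_m$. Given the lower coefficients, the two identities form a linear system for $H_m[k]$ and $\tilde H_m[k]$. For $k\geq1$, its determinant is at least $1-(\alpha\gamma)^k>0$.

Let $\Gamma$ be the set of finite products of the nonzero ratios $|a|/\alpha$ and $|c|/\gamma$. By induction on $k$, the sequence $H_m[k]$, for even $m\ge2$, is a quotient of two finite linear combinations of sequences $r^m$ with $r\in\Gamma$. The denominator never vanishes and has a nonzero limit. Hence $H_m$ converges along even $m$ to a series $H$. Moreover, for each $k$, either $H_m[k]=H[k]$ for all even $m\ge2$, or

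$$H_m[k]-H[k]=w_kr_k^m+O(s_k^m),\qquad w_k\ne0,\quad r_k\in\Gamma,\quad 0<s_k<r_k<1. \tag{5}$$

Put $\kappa_m=2H_m[2]-H_m[1]^2$, and define $\tilde\kappa_m$ likewise. Eq. (4) gives

$$\tilde\kappa_m\ge\Big(\sum_a\pi_{a,m}a^2\Big)\kappa_m+\min_a\operatorname{Var}(R\mid A=a).$$

Together with the symmetric inequality and $\alpha\gamma<1$, this bounds $\kappa_m$ below by a positive constant. Affine changes of $S$ preserve our hypotheses, so we may assume $H[1]=0$ and $H[2]=1/2$.

**Step 5: the limit is $e^{t^2/2}$.** The three-term recurrence $xP_m=P_{m+1}+b_mP_m+\lambda_mP_{m-1}$, where $\lambda_m=h_m/h_{m-1}>0$, gives

$$\Phi_m'=\Phi_{m-1}+b_m\Phi_m+\lambda_{m+1}\Phi_{m+1}. \tag{6}$$

With $l_m=\lambda_{m+1}/(m+1)$, this reads

$$m(H_m-H_{m-1})+tH_m'=b_m\,tH_m+l_m\,t^2H_{m+1}. \tag{7}$$

Telescoping the coefficients of $t$ and $t^2$ yields

$$(m+1)H_m[1]=\sum_{i\le m}b_i,$$

$$(m+1)(m+2)H_m[2]=\frac12\Big(\sum_{i\le m}b_i\Big)^2+\sum_{i\le m}\Big(\frac{b_i^2}{2}+\lambda_{i+1}\Big).$$

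Subtract these identities at the even indices $m$ and $m-2$, and use Eq. (5). For even $m$ we obtain

$$b_{m-1}+b_m\to0,\qquad\tfrac12(b_{m-1}^2+b_m^2)+\lambda_m+\lambda_{m+1}=O(m).$$

Hence $b_m=O(\sqrt m)$ and $l_m=O(1)$ for all $m$.

Solve Eq. (7) for $H_{m-1}$ with $m$ even. Induction on the coefficient index shows that the odd-indexed series are bounded too, and that

$$H_m-H_{m-1}=\frac{b_m}{m}\,tH_m+O(1/m)\qquad(m\text{ even}).$$

In particular, $H_m\to H$ along all integers. Now add Eq. (7) at $m$ and at $m-1$, with $m$ even. Since $m(H_m-H_{m-2})\to0$ and

$$b_mH_m+b_{m-1}H_{m-1}=b_m(H_m-H_{m-1})+o(1),$$

we find

$$2tH'=\big(b_m^2/m+l_m+l_{m-1}\big)\,t^2H+o(1).$$

So $H'$ is a constant multiple of $tH$. Our normalization gives $H=e^{t^2/2}$.

**Step 6: the limit is attained.** Suppose that $H_m\ne H$ for some even $m\ge2$. The set $\Gamma$ has only finitely many elements above any positive number, so Eq. (5) has a largest rate $r\in(0,1)$. Thus, along even $m$,

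$$K_m:=H_m/H=1+r^m(u+\eta_m),$$

where $u\ne0$ is a fixed series with $u[0]=0$, and each coefficient of $\eta_m$ is exponentially small.

Write $\partial=d/dt$, and let $\mathcal V$ be the span of $\Phi_{m-2},\Phi_m,\Phi_{m+2}$. By Eq. (6), $(\partial-b_{m\pm1})\Phi_{m\pm1}\in\mathcal V$. Hence

$$(\partial-b_{m-1})(\partial-b_{m+1})(\partial-b_m)\Phi_m\in\mathcal V+\partial\mathcal V.$$

It follows that $(\partial-\tau_m)\partial^2\Phi_m\in\mathcal V+\partial\mathcal V$, where $\tau_m=b_{m-1}+b_m+b_{m+1}=O(\sqrt m)$.

Divide by $t^me^{t^2/2}$. This turns $\partial$ into the operator $D$ on Laurent series given by $Dt^j=(m+j)t^{j-1}+t^{j+1}$. It turns $\mathcal V$ into the span of $\psi_i=t^iK_{m+i}$ for $i\in\{-2,0,2\}$. Set

$$\Xi=D^2\psi_0-m(m-1)\psi_{-2}-(2m+1)\psi_0-\psi_2.$$

There are then scalars $x_i,y_i$, depending on $m$, with

$$(D-\tau_m)\,\Xi=\sum_i(x_i\psi_i+y_iD\psi_i). \tag{8}$$

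The series $\Xi$ vanishes when every $K_{m+i}$ is replaced by $1$. So $r^{-m}\Xi$ equals, up to exponentially small terms, the series $v$ with coefficients

$$v[j]=\big((m+j+2)(m+j+1)-m(m-1)r^{-2}\big)u[j+2]+2j\,u[j]+(1-r^2)\,u[j-2].$$

We next bound $\omega=\max_i(|x_i|,|y_i|)$. Replacing $\psi_i$ by $t^i$ changes the right side of Eq. (8) by $O(mr^m\omega)$. After this replacement, its coefficients at $t^{-2},t^0,t^2,t^3,t^1,t^{-1}$ are

$$x_{-2},\quad x_0,\quad x_2,\quad y_2,\quad y_0+(m+2)y_2,\quad y_{-2}+my_0,$$

and it has no terms of degree above $3$. The left side of Eq. (8) is $O(m^3r^m)$. Therefore $\omega\le O(m^5r^m)+O(m^3r^m)\,\omega$, which gives $\omega=O(m^5r^m)$.

For $j\ge4$, the coefficient of $t^j$ in Eq. (8) is consequently $O(m^6r^{2m})$. This means

$$(m+j+1)\,v[j+1]-\tau_m\,v[j]+v[j-1]\to0\qquad(j\ge4). \tag{9}$$

Dividing by $m^3$ gives $(1-r^{-2})\,u[j+3]=0$. So $u$ is a polynomial, of some degree $d\ge1$. Then $v[j]=0$ for $j>d+2$, whereas $v[d+2]=(1-r^2)u[d]$ is a nonzero constant. This contradicts Eq. (9) at $j=d+3$.

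**Step 7: conclusion.** We now know that $H_2=H_4=e^{t^2/2}$. The same holds for a standard Gaussian $\zeta$, whose orthogonal polynomials are the Hermite polynomials $\mathrm{He}_m$. Hence, for $m\in\{2,4\}$ and every polynomial $f$,

$$\mathbb E[P_m(S)f(S)]=\frac{h_m}{m!}\,\mathbb E[\mathrm{He}_m(\zeta)f(\zeta)].$$

Evaluating $\mathbb E[(P_2P_4f)(S)]$ in both ways shows that $P_4\mathrm{He}_2=P_2\mathrm{He}_4$ and $h_2/2=h_4/24$. The polynomials $\mathrm{He}_2=x^2-1$ and $\mathrm{He}_4=x^4-6x^2+3$ are coprime. So $P_2=\mathrm{He}_2$ and $P_4=\mathrm{He}_4$, and every polynomial has the form $f_1P_2+f_2P_4$.

Thus $\mathbb Ef(S)=(h_2/2)\,\mathbb Ef(\zeta)$ for all polynomials $f$, and $f=1$ shows that the constant is $1$. The Gaussian law is determined by its moments, so $S$ is Gaussian. By symmetry, so is $T$. □

### 4.2 Local Demixing

Lemma 4.1 describes only a two-dimensional marginal. We now return to the whole vector, and show that one functional stays exogenous after we split by the slope of the other.

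**Lemma 4.2 (Local Demixing).** *Let $X$ have a density, and let $\ell_1,\ell_2$ be non-proportional exogenous functionals. Write*

$$S=\ell_1(X),\qquad T=\ell_2(X),\qquad X=\Theta S+N=\Theta'T+N',\qquad R=\ell_2(N).$$

*(a) If $S$ and $T$ are independent, then $\ell_2(\Theta)=\ell_1(\Theta')=0$. Otherwise $S$ is Gaussian, and so is $R$ given $\Theta$.*

*(b) Suppose that $S$ and $T$ are dependent, or that $T$ is unbounded. Then, given any value of $\Theta$, the variable $T$ keeps its law and $\ell_2$ is exogenous for $N$.*

*Proof.* The pair $(S,T)$ has the two representations of Lemma 4.1, with $A=\ell_2(\Theta)$ and $C=\ell_1(\Theta')$.

Fix a value $\theta$ of $\Theta$, put $a=\ell_2(\theta)$, and let $\rho$ be the law of $R$ given $A=a$. Since $P(\Theta=\theta,R\in\cdot)\le\rho$, we can disintegrate

$$P(\Theta=\theta,\ R\in dy,\ N\in\cdot)=\rho(dy)\,\nu_{\theta,y}(\cdot),$$

where each measure $\nu_{\theta,y}$ has mass at most $1$.

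Call $\xi$ *generic* if $\langle\xi,\cdot\rangle$ is injective on the values of $\Theta$ and on those of $\Theta'$. We claim that there is a finite set $\mathcal F$ of vectors such that, for every generic $\xi$,

$$\hat\nu_{\theta,y}(\xi)=\sum_{\vartheta\in\mathcal F}k_\vartheta(\xi)\,e^{iy\langle\xi,\vartheta\rangle}\qquad\text{for }\rho\text{-almost every }y, \tag{10}$$

with distinct frequencies $\langle\xi,\vartheta\rangle$. We prove this together with (a).

**Independent case.** Lemma 2.6 gives $A=C=0$, so $R=T$. The conditional characteristic function of $X$ given $(S,T)=(x,y)$ is $\sum_\theta e^{ix\langle\xi,\theta\rangle}\hat\nu_{\theta,y}(\xi)$. By symmetry, it is also a combination of the functions $e^{iy\langle\xi,\theta'\rangle}$, with bounded coefficients that depend on $x$ and $\xi$.

The functions $e^{ix\langle\xi,\theta\rangle}$ are linearly independent in $L^2(\mathcal L(S))$. Integrating in $x$ against their dual basis gives Eq. (10), where $\mathcal F$ is the set of values of $\Theta'$.

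**Dependent case.** By Lemma 4.1, $S$ and $T$ are Gaussian. We translate $X$ and rescale the functionals so that both are standard.

We need the following observation. Suppose that for all real $s,t$,

$$\sum_k e^{-s(a_kt+u_k)}f_k(t)=\sum_l e^{-t(c_ls+v_l)}\tilde f_l(s), \tag{11}$$

where the pairs $(a_k,u_k)$ are distinct, the pairs $(c_l,v_l)$ are distinct, and the $f_k$ are smooth. Then

$$f_k\in\operatorname{span}\{e^{-v_lt}:c_l=a_k\}. \tag{12}$$

To see this, apply $\prod_l(\partial_t+c_ls+v_l)$, which annihilates the right side. We get

$$\sum_k e^{-s(a_kt+u_k)}\prod_l\big(\partial_t+(c_l-a_k)s+v_l\big)f_k(t)=0.$$

For all but finitely many $t$, these are distinct exponentials in $s$ multiplied by polynomials in $s$. Each polynomial therefore vanishes, and by continuity it does so for all $t$. Its coefficient at the highest possible power of $s$ gives $\prod_{l:c_l=a_k}(\partial_t+v_l)f_k=0$. This is Eq. (12).

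Now compute $e^{(s^2+t^2)/2}\,\mathbb E\,e^{i\langle\xi,X\rangle+isS+itT}$ from both representations of $X$. The result has the form of Eq. (11), with pairs $(\ell_2(\theta),\langle\xi,\theta\rangle)$ and $(\ell_1(\theta'),\langle\xi,\theta'\rangle)$, and with

$$f_\theta(t)=e^{t^2/2-(at+\langle\xi,\theta\rangle)^2/2}\;\mathbb E\big[1_{\Theta=\theta}\,e^{i\langle\xi,N\rangle+itR}\big].$$

This function is smooth, because $R$ has all moments.

First take $\xi=0$ and group the terms by the values of $A$ and $C$. By Eq. (12), each grouped function is constant. So $\rho=\mathcal N(0,1-a^2)$, and $|a|<1$ because $\rho$ has a density.

Next take $\xi$ generic. By Eq. (12), the function $t\mapsto\int e^{ity}\hat\nu_{\theta,y}(\xi)\rho(dy)$ is a linear combination of

$$\exp\big(-(1-a^2)t^2/2-t\langle\xi,\theta'-a\theta\rangle\big),\qquad\ell_1(\theta')=a.$$

Each of these is a constant multiple of the Fourier transform of $e^{iy\langle\xi,\vartheta\rangle}\rho(dy)$, where $\vartheta=(\theta'-a\theta)/(1-a^2)$. Fourier uniqueness gives Eq. (10).

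**Positivity.** Under the hypothesis of (b), $\rho$ has unbounded support. We use this to show that each $k_\vartheta$ is the Fourier transform of a positive measure.

The $k_\vartheta$ are measurable, since they are obtained by inverting a Gram matrix in $L^2(\rho)$. By Fubini's theorem, for $\rho$-almost every $y$, Eq. (10) holds for almost every $\xi$. Choose such points $y_j$ with $|y_j|\to\infty$.

Fix $\vartheta$ and translate $\nu_{\theta,y_j}$ by $-y_j\vartheta$. Along a subsequence, these measures converge vaguely to a positive measure $\mu_\vartheta$. Their Fourier transforms then converge to $\hat\mu_\vartheta$ in the weak-* topology of $L^\infty$. These transforms equal

$$k_\vartheta(\xi)+\sum_{\vartheta'\ne\vartheta}k_{\vartheta'}(\xi)\,e^{iy_j\langle\xi,\vartheta'-\vartheta\rangle}.$$

Integrate over any bounded measurable set on which all $k_{\vartheta'}$ are bounded. By the Riemann–Lebesgue lemma, the integral of the sum tends to zero. Hence $k_\vartheta=\hat\mu_\vartheta$ almost everywhere.

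It follows that $\nu_{\theta,y}=\sum_\vartheta\mu_\vartheta(\cdot-y\vartheta)$ for $\rho$-almost every $y$. The mass of this measure does not depend on $y$, so $R$ has law $\rho$ given $\Theta=\theta$. This completes (a), and shows that $T=aS+R$ keeps its law.

The same formula writes $N$, given $\Theta=\theta$, as a finitely valued slope times $R$ plus a remainder, with slope and remainder jointly independent of $R$. So $\ell_2$ is exogenous for $N$. □

### 4.3 Global Demixing

We can now show that exogeneity in the pooled data implies exogeneity in every regime.

**Lemma 4.3 (Exogeneity within Regimes).** *Let a CMM satisfy Assumption 2.4, and let $\ell$ be exogenous for $X$. Then $\ell(X)$ is independent of $Z$. Moreover, each regime $z$ has a vector $\theta_z$ such that $X-\theta_z\ell(X)$ is independent of $\ell(X)$ in that regime.*

*Proof.* We prove the following statement by induction on $n$.

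> In each regime, $T=\ell(X)$ has its pooled law, and it is either a multiple of one noise or a linear combination of Gaussian noises.

The vector $\theta_z$ is then a rescaled column of $\Lambda_z$ in the first case. In the second, we obtain it by regressing these Gaussian noises on $T$.

Number the nodes in causal order. The law of $S=X_1=U_1$ is the same in all regimes. This settles the case where $T$ is a multiple of $X_1$, which includes $n=1$.

Otherwise, write $X=\Theta S+N$, where $\Theta$ is the first column of $\Lambda_Z$. This exhibits $X_1$ as exogenous. We have $N_1=0$, and $(N_2,\dots,N_n)$ follows Eq. (1) with node $1$ deleted. Given $\Theta=\theta$, the identity

$$\theta_j=\beta_{j1}+\sum_{k\ge2}\beta_{jk}\theta_k\qquad(j\geq2)$$

shows that each shortened row determines the full row. Hence the reduced model given $\Theta=\theta$ is a CMM, and it satisfies Assumption 2.4. We distinguish three cases.

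1. **$S$ and $T$ are dependent.** By Lemma 4.2, we can apply the induction hypothesis to $R=\ell(N)$ given $\Theta=\theta$. In each regime with this slope, $R$ has the same Gaussian law, and so it involves only Gaussian noises. Since $U_1=S$ is Gaussian too, $T=\ell(\theta)S+R$ has the required form. It has its pooled law by Lemma 4.2(b).

2. **They are independent and $T$ is unbounded.** Then $T=R$. The statement follows from Lemma 4.2(b) and the induction hypothesis.

3. **They are independent and $T$ is bounded.** Assumption 2.4(i) would make $T$ unbounded, so (ii) holds. The reduced model is then a homogeneous CMM satisfying (ii), even without conditioning on $\Theta$. Since $T=\ell(N)$, it suffices to show that $\ell$ is exogenous for $N$.

   Write $X=\Theta'T+N'$. By Lemma 4.2(a), $S=N_1'$. Condition on the event $|S|<\varepsilon$, which has positive probability. The variable $T$ keeps its law and remains independent of $(\Theta',N')$. As $\varepsilon\to0$, the conditional law of $X=\Theta S+N$ tends to the law of $N$. The conditional laws of $(\Theta',N')$ are tight, because $N'=X-\Theta'T$. Any subsequential limit gives the required representation of $N$. □

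**Proof of Theorem 3.1.** Number the nodes of $M'$ in its causal order. For a regime $w$ of $M'$, let $\theta_{w,i}$ be the $i$-th column of $W\Lambda'_w$, and let $\ell_{w,i}$ be the $i$-th row of its inverse. In that regime, $\ell_{w,i}(WX')=U_i'$.

A *$k$-block* is a maximal set of regimes of $M'$ that share $\theta_{w,1},\dots,\theta_{w,k}$. The first $k$ columns of the unit triangular matrix $\Lambda'_w$ determine its leading $(k+1)\times(k+1)$ submatrix, and hence the first $k+1$ rows of $B'_w$. So for $i\le k+1$, the functional $\ell_{w,i}$ is constant on each $k$-block. By Assumption 2.3, so is the law of $U_i'$.

We show by induction on $k$ that the regimes of $M$ can be partitioned into groups, one for each $k$-block, with two properties.

1. A group and its block have the same probability. The law of $X$ on the group equals that of $WX'$ on the block.
2. Let $w$ belong to the block and let $i\le k$. In each regime of the group, $\ell_{w,i}(X)$ has the law that $U_i'$ has in $w$, and is independent of $X-\theta_{w,i}\ell_{w,i}(X)$.

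For $k=0$, this is the hypothesis. For the inductive step, fix a $k$-block with $k<n$, and its group. On the block, $\ell=\ell_{w,k+1}$ is exogenous with slope $\theta_{Z',k+1}$. The group is a CMM with the same law, and it satisfies Assumption 2.4.

By Lemma 4.3, $\ell(X)$ has the same law in all regimes of the group, and $\theta_Z$ is a slope for $\ell$ there. By Lemma 2.6, the pair $(\theta_Z,X)$ on the group has the same law as $(\theta_{Z',k+1},WX')$ on the block. Splitting the group by the value of $\theta_z$ gives both properties for $k+1$.

For $k=n$, each block is a single regime $w$. The vector $X-\theta_{w,i}\ell_{w,i}(X)$ determines all $\ell_{w,j}(X)$ with $j\ne i$. So in every regime of the corresponding group, the variables $\ell_{w,1}(X),\dots,\ell_{w,n}(X)$ are mutually independent and have the noise laws of $w$. Each such regime therefore has the law $\mathcal L(WX'\mid Z'=w)$. Distinct regimes have distinct laws, so the group has exactly one member. □

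## 5 Proofs of Corollaries 3.2 and 3.3

Once the regimes are matched, we can argue as if the labels were observed. The first proof adapts the LiNGAM argument [Shimizu et al., 2006; Hoyer et al., 2008]. The second uses the invariance of noise variances, as Wang et al. [2018] do for labelled data.

**Proof of Corollary 3.2.** Fix two matched regimes and drop their indices. With $Q=(I-B')\Lambda$, the vector $QU$ has the law of $U'$, so its coordinates are independent.

If $U_j$ is non-Gaussian, the Darmois–Skitovich theorem shows that column $j$ of $Q$ has a single nonzero entry, say in row $i$. The other coordinates of $QU$ are then an invertible linear function of $U_{-j}$. So $(QU)_i$ is independent of $U_{-j}$, which forces $Q_{ik}=0$ for $k\ne j$. Hence $Qe_je_j^\top=e_ie_i^\top Q$, that is,

$$\Lambda e_je_j^\top(I-B)=\Lambda'e_ie_i^\top(I-B').$$

By acyclicity, the diagonal of the left side is $e_j$ and that of the right side is $e_i$. Thus $i=j$. The column and the row in each product have $j$-th entry $1$, so $\Lambda e_j=\Lambda'e_j$ and $\beta_j=\beta_j'$. The law of $U_j$ is then determined as well.

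These rank-one matrices sum to $I$ over $j$. If they agree for all nodes but one, they also agree for the last. □

**Proof of Corollary 3.3.** Let $i$ be a parent of a mixed node $j$, and choose $z_1,z_2$ with different labels at $j$. For a set $D$ that contains $j$ but not $i$, consider

$$\det\operatorname{Cov}(X_D\mid Z=z_1)-\det\operatorname{Cov}(X_D\mid Z=z_2).$$

This is a polynomial in the coefficients. It is nonzero when the coefficient of $i\to j$ under the label of $z_1$ equals $1$ and all others vanish. We exclude the zero sets of these finitely many polynomials.

Suppose that $i$ is not an ancestor of $j$ in $G'$. Let $D$ consist of $j$ and its ancestors in $G'$. In every regime of $M'$, the determinant equals $\prod_{k\in D}\operatorname{Var}U_k'$. By Theorem 3.1 the polynomial vanishes, a contradiction. This proves the first statement.

For the second, Corollary 3.2 shows that nodes with non-Gaussian noise keep their parents. Every causal order of $G'$ is therefore a causal order of $G$. In a common order, the law of a regime determines its coefficients and noises. □

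## 6 Proof of Theorem 3.4

With infinitely many regimes, we can no longer split by slopes. We work from the sinks instead, using the complex zeros of their noise transforms. Because the coefficients are bounded, $X$ and the noises of both models have entire moment generating functions.

**Conditioning near the origin.** Let $D$ be a set of nodes that contains all parents of its members, and let $f_i$ be the density of $U_i$. Given $B$, the density of $X_D$ at $\varepsilon v$ is

$$\prod_{i\in D}f_i\big(\varepsilon(v_i-\langle\beta_i,v\rangle)\big).$$

As $\varepsilon\to0$, this tends to a positive constant, uniformly in $B$ and in $v\in[-1,1]^D$. So, conditionally on $\|X_D\|_\infty\le\varepsilon$,

$$(X_D/\varepsilon,\,B)\longrightarrow(V,B)\quad\text{in total variation}, \tag{13}$$

where $V$ is uniform on the cube and independent of $B$. The same holds in the competing model.

**A common order.** Let $j$ be a sink of $G$ that has a parent. By Young's inequality, the moment generating function of $U_j$ has finite order. As $U_j$ is non-Gaussian, this function has a zero $t_0$, which cannot be real. Since $U_j$ enters no other variable,

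$$\mathbb E[e^{t_0X_j}\mid X_{-j}]=0. \tag{14}$$

Suppose that $j$ has a child in $G'$. Let $c$ be its first child in a causal order of $G'$, and let $C$ be the coefficient of $j\to c$. Let $D$ be the set of nodes before $c$, other than $j$. In $G'$, this set contains all parents of its members, all parents of $j$, and all other parents of $c$.

On the event $\|X_D\|_\infty\le\varepsilon$, the competing model gives

$$X_j=U_j'+O(\varepsilon),\qquad X_c=CU_j'+U_c'+O(\varepsilon).$$

Multiply Eq. (14) by $e^{sX_c}$ for real $s$, average over this event, and apply Eq. (13). Writing $\varphi$ for the moment generating function of $U_j'$, we obtain

$$\mathbb E\,\varphi(t_0+Cs)=0\qquad\text{for all real }s.$$

Thus $\varphi^{(k)}(t_0)\,\mathbb EC^k=0$ for every $k$. All even moments of $C$ are positive, so $\varphi(2t_0-t)=-\varphi(t)$. By conjugation, the same holds for $\bar t_0$. Hence $\varphi$ has the nonzero imaginary period $2(t_0-\bar t_0)$. The characteristic function of $U_j'$ is then periodic, which is impossible for a variable with a density.

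So $j$ is a sink of both graphs. We remove it and repeat until $G$ has no edges. Order the remaining nodes according to $G'$, and append the removed nodes in reverse order of removal. This is a causal order of both graphs.

**Mechanisms.** Let $D$ be the set of predecessors of a node $j$ in this order. Given $\|X_D\|_\infty\le\varepsilon$, the law of $X_j$ tends to that of $U_j$. So the two models have the same noise laws.

Dividing the moment generating function of $(X_D,X_j)$ by that of $U_j$ determines the law of $(X_D,\langle\beta_j,X_D\rangle)$. By Eq. (13), this determines the law of $(V,\langle\beta_j,V\rangle)$. We obtain the law of $\langle\beta_j,v\rangle$ for almost every $v$ in the cube, and by continuity for every $v$ in it. The Cramér–Wold theorem gives the law of $\beta_j$, and with it the parents of $j$. □

## 7 Implementation Considerations

Identifiability yields a consistent scoring criterion that needs no likelihood model. Let $\mathcal C$ be the class of homogeneous CMMs with given bounds on the number of regimes and on the coefficients. For an i.i.d. sample $\mathcal D$ with empirical distribution function $\hat F$, define

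$$\operatorname{score}(M')=\|\hat F-F_{M'}\|_\infty+|\mathcal D|^{-1/4}\,(\#\text{edges}+\#\text{regimes}).$$

**Proposition 7.1 (Consistency).** *Let $M\in\mathcal C$ be the only member of $\mathcal C$ with its law, as under the final statement of Corollary 3.2 or 3.3. With probability tending to one, every member of $\mathcal C$ with a different graph or number of regimes has a strictly larger score than $M$.*

*Proof.* We have $\|\hat F-F_M\|_\infty=O_P(|\mathcal D|^{-1/2})$ [Kiefer, 1961]. A competitor that contains all true edges and has at least as many regimes therefore loses through its penalty.

It remains to show that models which lack a true edge, or have fewer regimes, stay a positive distance from $F_M$. Otherwise, take a sequence of them whose laws converge to that of $M$. Their noises $(I-B_Z)X$ are tight. Along a subsequence, the graph and the number of regimes are constant, and the weights, coefficients and noise laws converge.

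The limit model has the law of $M$. Its regimes of positive weight therefore have densities, and so do its noises. After removing null regimes and merging equal ones, it is a member of $\mathcal C$ that lacks an edge or has fewer regimes. This contradicts uniqueness. □

This is a statement about the global minimum of the score. We do not give an efficient way to find it.

## 8 Ablation Studies

We examine two of our assumptions by removing them.

**Finiteness and Light Tails.** Let $U_1,U_2$ be independent with density $\operatorname{sech}(x)/\pi$, and let $X_1=U_1$ and $X_2=X_1+U_2$. Since

$$\operatorname{sech}(x)\operatorname{sech}(y-x)=\frac{\tanh x-\tanh(x-y)}{\sinh y},$$

the density of $X_1$ given $X_2=y$ is $(\tanh x-\tanh(x-y))/(2y)$. This is also the density of $Cy+U'$, where $C$ is uniform on $[0,1]$ and $U'$ is independent of $C$ with density $\frac12\operatorname{sech}^2$.

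A single non-Gaussian regime thus equals a continuum of regimes with the opposite edge. So Theorem 3.1 needs finitely many regimes in the competitor. After halving both variables, the noises satisfy $\mathbb Ee^{|U_j|}<\infty$, so Theorem 3.4 fails for $\delta=0$.

**Mechanisms.** Take a single regime whose noises are mixtures of two different Gaussians. Its law is also a finite mixture of multivariate Gaussians, and each of these is a linear structural model in every order. Without Assumption 2.3, neither the regimes nor the causal order would be identifiable.

## 9 Related Work

**Parametric mixtures.** Finite Gaussian mixtures are identifiable [Yakowitz and Spragins, 1968]. Results on Gaussian mixtures underlie the recovery of mixed interventions by Kumar et al. [2024] and of mixed structural models by Varambally et al. [2024]. Hulsman et al. [2026] identify regimes under exponential-family noise with further regularity conditions, and also allow nonlinear and temporal dynamics. Theorem 3.1 is restricted to linear mechanisms and Assumptions 2.1–2.4, but assumes no family of noise laws.

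**Nonparametric mixtures.** Hunter and Young [2012] and Kitamura and Laage [2018] identify regression mixtures with unknown errors, and Beran and Hall [1992] treat random coefficients. In these works the response and the covariates are given. Saeed et al. [2020] and Mazaheri et al. [2026] recover graphical equivalence classes from mixtures, under faithfulness or genericity conditions.

**Non-Gaussian discovery.** With one regime, Corollary 3.2 reduces to the identifiability of LiNGAM under our noise assumptions. Mesters et al. [2026] weaken independence of the noises to mean independence, and obtain generic identifiability of a single coefficient matrix. Our two theorems have no exceptional parameter set, and they also recover the variation in the coefficients.

## 10 Conclusion

Under the assumptions of Section 2, a causal mixture model reveals its regimes without labels, a known causal order or a noise model. Sharing labels between nodes does not change this. With light-tailed non-Gaussian noise, the graph is identifiable even for a continuum of regimes. We do not know whether Assumption 2.4 can be removed. Finite-sample rates and efficient search also remain open.
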